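# Instance-Optimal Anytime-Valid Inference for Multinomial Count Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An experiment that monitors counts should reject a false null hypothesis as early as the data allow. The sequential multinomial test of Lindon and Malek controls Type I error at all times and eventually rejects every alternative, but its guarantee on speed is only asymptotic. We give a finite-sample guarantee for every null vector with positive entries, every alternative and every level $u\le1/4$. Group the categories into $m$ strata of comparable null probability, and let $N^*$ be the sample size needed by an oracle that knows all effects up to relabeling within strata. Put $\ell=\log(1/u)$ and $t=\ell+\log\log(16mN^*)$. A single anytime-valid test has expected rejection time $O\big(N^*(\sqrt{mt}+t)/\ell\big)$. With one stratum of $d$ categories, the factor multiplying $N^*$ improves to $\sqrt{t/\ell}+t/(\ell+\log d)$. Both factors are optimal up to absolute constants, for every null vector. The closest earlier guarantee covers only the uniform null and loses a polylogarithmic factor.

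## 1 Introduction

Controlled experiments often produce a stream of categorical outcomes, such as the arm that received the next user or logged the next error. Every observation collected after a fault could have been detected has a cost. A sequential test should therefore be judged by how soon it rejects, as well as by its validity.

Lindon and Malek (2020) monitor a Dirichlet mixture Bayes factor. They prove that it controls Type I error under optional stopping, and that its logarithm grows at the Kullback–Leibler rate. This limit does not say when the threshold is first crossed. With many categories, that time depends strongly on the shape of the departure from the null.

We keep both guarantees and add a sharp comparison with an oracle that knows this shape. Blanc, Canonne and Waingarten (2025) obtained such a comparison for the uniform null, within a polylogarithmic factor, and asked what is possible for hypotheses that are not invariant under all relabelings. We determine the optimal factor for arbitrary multinomial nulls, jointly in the number of strata, the level and the oracle's sample size. A review of earlier work and all proofs are in the appendix.

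### 1.1 Motivating Applications

#### 1.1.1 Sample Ratio Mismatch Testing

A faulty assignment system may overload one bucket, starve a few, or disturb all of them slightly. Each fault has its own best statistic. The experimenter does not know which fault to expect, and the intended allocation is rarely uniform.

#### 1.1.2 Conversion and Canary Experiments with Many Arms

Past experiments may suggest how many arms will have an effect, and of what size, without revealing which arms. Our results measure how much even perfect information of this kind could shorten the experiment.

## 2 A Sequential Multinomial Test

The development has four steps. Step 1 defines the oracle. Step 2 competes with it at a fixed sample size. Step 3 makes the test sequential. Step 4 shows that no test does better. Throughout, $c$ and $C$ are positive absolute constants that may change between appearances.

Let $x_1,x_2,\dots$ be independent $\mathrm{Multinomial}(1,\theta)$ observations on $d\ge2$ categories. The null is $\theta=\theta_0$, where $\theta_{\min}=\min_i\theta_{0,i}>0$. With $S_n=x_1+\dots+x_n$ and a fixed Dirichlet parameter $\alpha_0$, the odds of Lindon and Malek are
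$$O_n=\frac{\mathrm{Beta}(\alpha_0+S_n)}{\mathrm{Beta}(\alpha_0)\,\prod_i\theta_{0,i}^{S_{n,i}}}.$$
They show that $O_n$ is a null martingale with $O_0=1$, and that $n^{-1}\log O_n\to\mathrm{KL}(\theta\|\theta_0)$ almost surely for $\theta\ne\theta_0$.

For Step 1, fix any partition of the categories into $m$ *strata*, such that null probabilities within a stratum differ by at most a factor of 2. Let $r_i=\theta_i/\theta_{0,i}$ be the effect on category $i$. A permutation $\pi$ that preserves every stratum gives the *relabeling*
$$\theta^\pi_i=\frac{\theta_{0,i}\,r_{\pi(i)}}{\sum_j\theta_{0,j}\,r_{\pi(j)}}.$$
For $\theta\ne\theta_0$ and $0<u\le1/4$, let $N^*(\theta,u)$ be the least $n$ for which some possibly randomized test on $n$ observations has level $u$ and power at least $1/2$ at every $\theta^\pi$. This test may depend on $\theta$ and $u$.

A *sequential test of level $u$* is a rejection time $\tau$ with $\mathbb P_{\theta_0}(\tau<\infty)\le u$. By Markov's inequality, each one satisfies $\max_\pi\mathbb E_{\theta^\pi}\tau\ge N^*(\theta,u)/2$. So the benchmark also bounds sequential oracles.

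Write $\ell=\log(1/u)$, and for $t\ge\ell$ define
$$R(t,\ell)=\begin{cases}\dfrac{\sqrt{mt}+t}{\ell},& m\ge2,\\[2mm] \sqrt{\dfrac t\ell}+\dfrac{t}{\ell+\log d},& m=1.\end{cases}$$
Step 2 shows that this factor pays both for not knowing the effects and for tightening the level from $e^{-\ell}$ to $e^{-t}$.

**Theorem 2.1.** *For all integers $n,t\ge1$ there is a test $\phi_{n,t}$ on $n$ observations, of level $e^{-t}$ and depending only on $\theta_0$ and the strata, with the following property. For every $\theta\neq\theta_0$ and every $u\in[e^{-t},1/4]$,*
$$n\ge C\,R(t,\ell)\,N^*(\theta,u)\quad\Longrightarrow\quad\mathbb E_\theta\,\phi_{n,t}\ge0.8 .$$

Here $\phi_{n,t}\in[0,1]$ is the rejection probability given the data. The test is constructed in Appendix A.3, and the proof is completed in Appendix A.7.

For Step 3, cut the stream into consecutive batches of sizes $2^j$, $j\ge1$. Evaluate $\phi_{2^j,t}$ on batch $j$, and set
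$$E_n=\frac12O_n+\frac18\sum_{j:\ \text{batch }j\text{ ends by time }n}\ \frac1{j^2}\sum_{t\ge1}e^{t/2}\phi_{2^j,t},\qquad \tau_u=\inf\{n:E_n\ge1/u\}.$$
The process $E_n$ is a function of the data and does not depend on $u$. It retains the guarantees of the Dirichlet odds.

**Theorem 2.2.** *For every $u\in(0,1)$, $\mathbb P_{\theta_0}(\exists n:E_n\ge1/u)\le u$. For every $\theta\ne\theta_0$, $\liminf_n n^{-1}\log E_n\ge\mathrm{KL}(\theta\|\theta_0)$ almost surely.*

The main result bounds its rejection time.

**Theorem 2.3.** *For every $\theta\ne\theta_0$ and $u\le1/4$, with $N^*=N^*(\theta,u)$,*
$$\mathbb E_\theta\,\tau_u\le C\,R\big(\ell+\log\log(16mN^*),\,\ell\big)\,N^*.$$

Both proofs are in Appendix A.8. Step 4 is a matching lower bound for every null vector and every choice of strata.

**Theorem 2.4.** *Let $u\le1/4$ and $N\ge(C\ell/\theta_{\min})^4$. For every sequential test $\tau$ of level $u$ there is $\theta\neq\theta_0$ with $N^*(\theta,u)\le N$ and*
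$$\mathbb E_\theta\,\tau\ge c\,R\big(\ell+\log\log(16mN),\,\ell\big)\,N^*(\theta,u).$$

The proof is in Appendix A.9. Three consequences follow, where $L=\log\log(16mN^*)$.

- **Arbitrary nulls.** Dyadic strata give $m\le1+\log_2(1/\theta_{\min})$. If $\theta_{\min}\ge d^{-O(1)}$, the factor at a fixed level is $O(\sqrt{L\log d}+L)$, even when all null probabilities are distinct.
- **Small levels.** Once $\ell\ge m+L$, the factor is an absolute constant.
- **Balanced designs.** For $m=1$ and a fixed level, the optimal factor is of order $\sqrt L+L/\log d$. It falls from $L$ to $\sqrt L$ as the number of categories grows.

## 3 Inhomogeneous Bernoulli and Poisson Processes

Suppose that arm $i$ has assignment probability $\rho_i$. Suppose also that its success probability, or its event intensity per unit of traffic, is $e^{\delta_i}$ times a function of time shared by all arms. Lindon and Malek show that the arm labels of successive events are independent multinomial observations with $\theta_i\propto\rho_ie^{\delta_i}$. Equality of the arms is the hypothesis $\theta=\rho$, and a relabeling permutes the entries of $\delta$. Section 2 therefore applies directly.

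**Corollary 3.1.** *In either model, suppose that infinitely many events occur almost surely, and measure time in events. Then Theorems 2.1–2.4 hold for testing equality of the arms. The oracle knows the treatment effects in each stratum, but not which arms have them.*

## 4 Conclusion

Adding an explicit term to the Dirichlet odds preserves anytime validity and the asymptotic growth guarantee. It also gives the best possible comparison, up to constants, with an oracle that knows the effect sizes. We have not optimized the constants or the cost of computing $E_n$. The upper bound holds for every oracle sample size, whereas the lower bound requires $N$ to exceed a polynomial in $\ell/\theta_{\min}$. Below that threshold a smaller factor may be possible.

## A Appendix

### A.1 Review of Sequential and Competitive Testing

Most sharp results on multinomial testing concern the hardest alternative at a given distance. This includes the uniform null (Paninski, 2008; Diakonikolas et al., 2018) and general nulls (Valiant and Valiant, 2017; Zhang, 2026). Fawzi et al. (2022) give sequential tests that adapt to the distance. Alternatives at the same distance can nevertheless need very different sample sizes.

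The closest work is Blanc et al. (2025). Their benchmark is, up to constants, $N^*(\theta,1/4)$ for the uniform null with one stratum. Their factor is $\mathrm{polylog}(N^*,1/u)$. They note that a lower bound of Acharya et al. (2012) gives a polynomial obstruction for general nulls. That bound concerns a different oracle from ours, which does not know the placement of effects among categories of comparable probability.

Several tools are borrowed:

- Grouping comparable probabilities goes back to Batu et al. (2001).
- Scanning over thresholds is the idea of higher criticism (Donoho and Jin, 2004; Arias-Castro and Wang, 2015).
- Subset penalties follow Birgé and Massart (2001), and sample splitting is used as in Wasserman et al. (2020).
- Lemma A.4(a) uses subsampling, as Blanc et al. do. Lemma A.4(b) is a version of the bounds of Han and Niles-Weed (2024), proved by their permanent method.
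- The lower bound combines the disjoint time windows of Farrell (1964) with the random signs of Paninski (2008).

### A.2 Reduction to Flat Strata

**Lemma A.1.** *For each $A\ge1$ there is $C_A$ such that some test on $C_AN^*(\theta,u)$ observations has level $u^A$ and power at least $0.99$ at every $\theta^\pi$.*

*Proof.* Run the oracle's test $k$ times, and reject if at least $3k/8$ runs reject. By Chernoff's bound, the two error probabilities are at most $e^{-ck\ell}$ and $e^{-ck}$. ∎

Replace each entry of $\theta_0$ by the minimum over its stratum and normalize, obtaining $\theta_0'$. Let $\theta'_i\propto\theta'_{0,i}r_i$. Rejection sampling turns a stream from $\theta$ into a stream from $\theta'$, and conversely. The acceptance probabilities lie in $[1/2,1]$ and depend only on $\theta_0$ and the strata.

Tests therefore transfer in both directions, and the expected number of observations at most doubles. A fixed-size test accepts if its data run out. By Lemma A.1 and Markov's inequality, the two values of $N^*$ agree up to constant factors.

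From now on, $\theta_0$ is constant on strata. Relabelings are then ordinary permutations of $\theta$ within strata.

### A.3 Construction of the Fixed-$n$ Test

Let $D(a,a')=a\log(a/a')-a+a'$, with $D(0,0)=0$. We use the elementary bounds
$$(\sqrt a-\sqrt{a'})^2\le D(a,a')\asymp(\sqrt a-\sqrt{a'})^2\log\Big(e+\frac a{a'}\Big),\qquad \frac{(a-a')^2}{2\max(a,a')}\le D(a,a')\le\frac{(a-a')^2}{a'}.\tag{1}$$
For $Y\sim\mathrm{Poisson}(M)$, Chernoff's inequality bounds the tail beyond $k$, on either side of $M$, by $e^{-D(k,M)}$. In particular $\mathbb Ee^{D(Y,M)/2}\le3$.

Fix $N>0$. Let all $Y_i,Y_i'$ be independent Poisson counts with means $M_i=N\theta_i$, and put $\Lambda_i=N\theta_{0,i}$. For a set $A$ of categories, $Y_A,Y'_A,M_A,\Lambda_A$ denote sums over $A$. Strata are denoted by $b$, and $d_b=|b|$. For a category or a stratum, we attach its subscript to
$$\Delta=M-\Lambda,\qquad \xi=\sqrt M-\sqrt\Lambda,\qquad D=D(M,\Lambda).$$
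Put $\epsilon=\min(1,\sqrt{t/m})$ and $w=t/\epsilon=\max(t,\sqrt{mt})$. Then $m\epsilon^2\le t$ and $m\epsilon\le w\le t+m$.

The test uses the following quantities, where $\Lambda$ is the common value of $\Lambda_i$ on $b$.

- $\beta_b=\epsilon/(\Lambda_b+\epsilon)$ and $X_b=\min\{1,\beta_b(Y_b-\Lambda_b)\}\in[-1,1]$.
- For a set $S$ that meets $j$ strata, in $s_b$ points each, $\mathrm{pen}(S)=j\log(em/j)+\sum_bs_b\log(ed_b/s_b)$. Empty terms are zero.
- For an integer $k\ge1$, $A(b,k)=\{i\in b:Y_i\ge k\}$ if $k\ge\Lambda$, and $A(b,k)=\{i\in b:Y_i\le k\}$ otherwise.
- $\omega_{b,k}=|\sqrt k-\sqrt\Lambda|$ if $k$ is a perfect square, and $\omega_{b,k}=k$ otherwise.
- For an integer $y\ge2$, $W_{b,y}=\#\{i\in b:Y_i=y\}$ and $v^0_{b,y}=d_b\Lambda^y/y!$.

With $c_0=10^{-4}$, define
$$\begin{aligned}
Z_1&=\sum_b\big[c_0X_b(Y_b'-\Lambda_b)-c_0^2\Lambda_bX_b^2\big],\\
Z_2&=\sum_b\big[Y_b\log(1+\epsilon^2/\Lambda_b)-\epsilon^2\big],\\
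Z_3&=\max_{\mathcal S}\Big[\tfrac12\sum_{b\in\mathcal S}D(Y_b,\Lambda_b)-4|\mathcal S|\log(em/|\mathcal S|)\Big],\\
Z_4&=\max_S\Big[\tfrac12\sum_{i\in S}D(Y_i,\Lambda_i)-4\,\mathrm{pen}(S)\Big],\\
Z_5&=\sum_b\sup_k\Big(\tfrac12D\big(Y'_{A(b,k)},\Lambda_{A(b,k)}\big)-\omega_{b,k}\Big)_+-3m,\\
Z_6&=\sup_{y\ge2}\Big[\tfrac12\sum_bW_{b,y}\log_+\frac{W_{b,y}}{e\,v^0_{b,y}}-m-y\Big].
\end{aligned}$$
The maxima are over nonempty sets of strata and of categories, respectively. The first three statistics examine stratum totals. The last three look for strong effects, many weaker effects, and rare repetitions. The *Poisson test* rejects when $\max_jZ_j\ge t+2$.

Under the null, $\mathbb Ee^{Z_j}\le1$ for each $j$:

- For $Z_1$ and $Z_2$, use the Poisson moment generating function, together with $e^a-1-a\le a^2$ for $|a|\le1$.
- For $Z_3$ and $Z_4$, bound the maximum by a sum and use $\binom ks3^s(ek/s)^{-4s}\le2^{-s}$.
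- For $Z_5$, condition on $Y$. Since $\sum_ke^{-\omega_{b,k}}\le4$, each supremum has exponential moment at most $13<e^3$.
- For $Z_6$, we have $\mathbb P(W\ge j)\le(ev^0/j)^j$. So each $W\log_+(W/ev^0)$ is stochastically smaller than a standard exponential variable.

The level is therefore at most $6e^{-t-2}\le e^{-t}$.

To obtain $\phi_{n,t}$, take $N=n/100$ and draw two independent $\mathrm{Poisson}(N)$ sample sizes. Form $Y$ and $Y'$ from the flattened stream, and accept if the $n$ original observations do not suffice. By Markov's inequality this loses at most $0.04$ in power. Finally, average over the auxiliary randomness.

### A.4 Alternatives That the Test Misses

Call $\theta$ *missed* if the Poisson test accepts with probability greater than $0.1$. We assume this throughout the subsection. We use the following consequence of Markov's inequality.

**(M)** If nonnegative variables $V_j$ satisfy $\mathbb P(V_j\ge a_j)\ge0.99$ with $a_j\ge0$, then $\mathbb P(\sum V_j\ge\frac12\sum a_j)\ge0.98$.

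If $|\xi|\ge8$, then $|\sqrt Y-\sqrt M|\le|\xi|/2$ with probability at least $1-2e^{-16}$. On that event, (1) gives $D(Y,\Lambda)\ge cD(M,\Lambda)$. Applying (M) to $Z_3$ and $Z_4$ yields
$$\sum_{b\in\mathcal S}D_b\le C_2\Big(t+|\mathcal S|\log\frac{em}{|\mathcal S|}\Big),\qquad \sum_{i\in S}D_i\le C_2\big(t+\mathrm{pen}(S)\big)\tag{2}$$
for all sets whose members have $|\xi|\ge8$.

Call a stratum *negligible* if $\log(1+\epsilon^2/\Lambda_b)>t$, and *regular* otherwise.

**Lemma A.2.** *We have $\sum_{b\text{ negligible}}(M_b+\Lambda_b)\le C$ and $\sum_{b\text{ regular}}D_b\le Cw$.*

*Proof.* Fix a stratum and drop its subscript. Put $J=|\Delta|\min(1,\beta|\Delta|)$ and $z=\beta(Y-\Lambda)$. Note that $\beta\le1$, $\beta\Lambda\le\epsilon$ and $z-z^2/4\le X\le z$. We claim that
$$\Delta\,\mathbb EX\ge J/4-\epsilon^2,\qquad(M+\Lambda)\mathbb EX^2\le12J+8\epsilon^2,\qquad\Delta^2\operatorname{Var}X\le CJ.\tag{3}$$

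The first bound is immediate if $\Delta\le0$. If $0<\beta\Delta\le1$, then $\mathbb Ez^2\le2\beta\Delta+\beta\epsilon$, so $\mathbb EX\ge\beta\Delta/2-\beta\epsilon/4$, which suffices. If $\beta\Delta>1$, monotonicity in $M$ gives $\mathbb EX\ge1/4$.

For the other two bounds, suppose first that $\beta\Delta\le2$. Use $\mathbb EX^2\le\beta^2(\Delta^2+M)$, $\operatorname{Var}X\le\beta^2M$ and $\beta(M+\Lambda)\le\beta|\Delta|+2\epsilon\le4$. If $\beta\Delta>2$, use $M+\Lambda\le2\Delta$ and $\operatorname{Var}X\le4\mathbb P(z<1)\le16M/\Delta^2$. This proves (3).

Let $\Sigma=\sum_bJ_b$. By (3), $\sum_bX_b(Y_b'-\Lambda_b)$ has mean at least $\Sigma/4-t$ and variance at most $C(\Sigma+t)$. With probability at least $0.95$, also $\sum_b\Lambda_bX_b^2\le240\Sigma+160t$. Since $\mathbb P(Z_1<t+2)>0.1$, Chebyshev's inequality forces $\Sigma\le Ct$.

Next, cap the coefficients of $Z_2$ at $t$. The capped weighted sum of counts has variance at most $t$ times its mean, so
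$$\sum_bM_b\min\{t,\log(1+\epsilon^2/\Lambda_b)\}\le Ct.$$
Negligible strata have $\Lambda_b\le\epsilon^2/(e^t-1)$, and the first assertion follows. By concavity of the logarithm, we also get $\sum_{b\text{ regular}}M_b\log(1+\epsilon/\Lambda_b)\le Cw$.

Put $a=\Lambda+\epsilon$. Then $D(M,\Lambda)\le D(M,a)+M\log(1+\epsilon/\Lambda)$. If $\beta\Delta\le1$, then $D(M,a)\le2J/\epsilon+2\epsilon$. Otherwise $a<M\le2J$, and $D(M,a)\le2J\log(M/a)$. So for any fixed constant $C_1$, the regular strata with $M\le ae^{C_1/\epsilon}$ contribute at most $Cw$.

For large $C_1$, each remaining stratum has $\xi_b\ge8$ and $D_b\ge M_b\ge C_1^2/(2\epsilon)$. If there are $s$ of them, then $s\log(em/s)\le m\epsilon^2+2s/\epsilon$. Thus (2) bounds their total contribution by $Ct$, once $C_1$ is large enough. ∎

From here on, sums over $b$ are over regular strata.

**Lemma A.3.** *There are an absolute constant $c_1\in(0,1]$, a set $H$ of categories and numbers $t_b\ge1$ with the following properties. Put $T=8/\sqrt{c_1}$, $C_0=(1+T)^2$ and*
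$$v_{b,y}=\sum_{i\in b:\ 2C_0\Lambda_i<M_i\le C_0y}M_i^y/y!.$$
*Then $\sum_{i\in H}D_i\le Ct$, $\mathrm{pen}(H)\le t$ and $\sum_bt_b\le C(t+m)$. For every regular $b$ and every $y\ge2$,*
$$\sum_{i\in b\setminus H:\ |\xi_i|\ge8}e^{c_1D_i}\le C\sqrt{d_bt_b},\tag{4}$$
$$\sum_{i\in b:\ |\xi_i|<T}\min\{\Delta_i^2/\Lambda_i,\,|\Delta_i|\}\le C\sqrt{d_bt_b},\tag{5}$$
$$\min\{v_{b,y},\,v_{b,y}^2/v^0_{b,y}\}\le C^yt_b,\tag{6}$$
$$\sum_bv_{b,y}\min\{t+m,\,\log(1+v_{b,y}/v^0_{b,y})\}\le C^y(t+m).\tag{7}$$

*Proof.* **The set $H$.** Let $\mathcal V=\{i:|\xi_i|\ge8\}$. Choose $H\subseteq\mathcal V$, possibly empty, to maximize $\sum_{i\in H}D_i-2C_2\,\mathrm{pen}(H)$. The maximum is nonnegative, so (2) gives $\sum_HD_i\le2C_2t$ and $\mathrm{pen}(H)\le t$.

The penalty is subadditive on disjoint sets. Hence $\sum_SD_i\le2C_2\,\mathrm{pen}(S)$ for every $S\subseteq\mathcal V\setminus H$. Define
$$\zeta_b=\max_{S\subseteq(b\cap\mathcal V)\setminus H}\Big[\frac1{2C_2}\sum_{i\in S}D_i-|S|\log\frac{ed_b}{|S|}\Big]\ge0.$$
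Taking unions of maximizers shows that the $j$th largest $\zeta_b$ is at most $\log(em/j)$. Therefore $\sum_be^{\zeta_b/2}\le4m$.

**The numbers $t_b$.** Fix $b$ and $k$, and write $\Lambda$ for the null mean of one category in $b$. Let $\psi(x)$ be the probability that a category of mean $x$ enters $A=A(b,k)$. Put $\psi_i=\psi(M_i)$, $\bar\psi=e^{-D(k,\Lambda)}\ge\psi(\Lambda)$, $z=\sqrt k-\sqrt\Lambda$ and $\kappa_k=1+z^2+\omega_{b,k}$. Define
$$B=\sum_{i\in b}|\Delta_i|\,|\psi_i-\psi(\Lambda)|,\qquad U=\Lambda\sum_{i\in b}\psi_i+d_b\Lambda\bar\psi,\qquad\Gamma_k=\frac{B^2}{B+U}.$$
Call $k$ *active* if $\Gamma_k\ge C_3(\kappa_k+\xi_b^2)$, where $C_3$ is a large constant.

Let $k$ be active and put $V=Y'_A-\Lambda_A$. Since $\psi$ is monotone,
$$\mathbb EV=\pm B+\psi(\Lambda)\Delta_b,\qquad\operatorname{Var}V=\sum_iM_i\psi_i+\sum_i\Delta_i^2\psi_i(1-\psi_i).$$
Here $\psi(\Lambda)|\Delta_b|\le\xi_b^2+2|\xi_b|\sqrt U\le B/4$. Consequently $\sum_iM_i\psi_i\le U+2B$.

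Call $[\Lambda,\infty)$ the *selected side* if $k\ge\Lambda$, and $[0,\Lambda]$ otherwise. There are two cases.

- Suppose $M_i$ is on the selected side. Then either $|\xi_i|\le2|z|$ or $1-\psi_i\le e^{-\xi_i^2/4}$. Since $\Delta_i^2\le2\xi_i^2(M_i+\Lambda)$, we get $\Delta_i^2(1-\psi_i)\le C\kappa_k(M_i+\Lambda)$.
- Otherwise $D(k,M_i)\ge D(k,\Lambda)+D(\Lambda,M_i)$, so $\psi_i\le\bar\psi e^{-\xi_i^2}$. Here $M_i\le\Lambda$ or $\Lambda>1$, and in either case $\Delta_i^2\psi_i\le C\Lambda\bar\psi$.

Thus $\operatorname{Var}V\le C\kappa_k(B+U)$. With probability at least $0.99$, both $|V|\ge B/2$ and $\Lambda_A\le200U$. By (1), the supremum for stratum $b$ in $Z_5$ is then at least $c\Gamma_k$.

Only finitely many $k$ are active. Set
$$t_b=e^{\zeta_b/2}+\xi_b^2+\max\{\Gamma_k:k\text{ active}\},$$
with $\max\emptyset=0$. Applying (M) to $Z_5$, and using $\xi_b^2\le D_b$ with Lemma A.2, gives $\sum_bt_b\le C(t+m)$. Moreover,
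$$\Gamma_k\le C\kappa_kt_b\quad\text{for every }k.\tag{8}$$

For any $M_*\ne\Lambda$ on the selected side, $\psi_i\le\psi(M_*)+|\Delta_i||\psi_i-\psi(\Lambda)|/|M_*-\Lambda|$. Summing over $i$ gives
$$U\le d_b\Lambda\big(\psi(M_*)+\bar\psi\big)+\frac{B\Lambda}{|M_*-\Lambda|}.\tag{9}$$
If $k\ge\Lambda$, the choice $M_*=2\Lambda$ yields
$$U\le B+2d_b\Lambda(2e\Lambda/k)^k.\tag{10}$$

**Proof of (4).** Treat the two signs of $\xi_i$ separately. Rank the categories in the sum by decreasing $|\xi_i|$, which is also the order of decreasing $D_i$. Let $i$ have rank $s$.

Choose a perfect square $k$ such that $z$ has the sign of $\xi_i$ and $|\xi_i|/2\le|z|\le|\xi_i|/2+1$. Then $k\ge\max(1,\Lambda/16,M_i/4)$. Chernoff's inequality, applied to the first $s$ categories, gives $B\ge s|\xi_i|(\sqrt{M_i}+\sqrt\Lambda)/2$.

Take $M_*=\sqrt{k\Lambda}$. We have $|\sqrt k-\sqrt{M_*}|\ge|z|/3$ and $k/M_*\ge\sqrt{r_i}/2$, so (1) gives $D(k,M_*)\ge cD_i$. Now (9) gives $U\le2d_b\Lambda e^{-cD_i}+B\sqrt\Lambda/|z|$, whence
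$$\Gamma_k\ge c\,\xi_i^2\min\{s,\,s^2e^{cD_i}/d_b\}.$$
Since $\kappa_k\le C\xi_i^2$, (8) shows that either $s\le Ct_b$ or $e^{cD_i}\le Cd_bt_b/s^2$.

Ranks of the second kind satisfy $s\le C\sqrt{d_bt_b}$. Summing $s^{-1/2}$ shows that their values of $e^{cD_i/4}$ total at most $C\sqrt{d_bt_b}$.

For ranks of the first kind, the definition of $\zeta_b$ gives
$$e^{D_i/(16C_2)}\le(ed_b/s)^{1/8}e^{\zeta_b/(8s)}.$$
Those with $s\ge\zeta_b$ contribute at most $C\sum_{s\le Ct_b}\sqrt{d_b/s}\le C\sqrt{d_bt_b}$. The others contribute at most $Cd_b^{1/8}\zeta_be^{\zeta_b/8}\le C\sqrt{d_bt_b}$. This proves (4) and fixes $c_1$, $T$ and $C_0$.

**Proof of (5).** Let $\Sigma$ be the sum of $\Delta_i^2$ over the categories in (5).

If $\Lambda<1$, take $k=1$. Then $\psi'(x)=e^{-x}$ gives $B\ge c\Sigma$. By (8) and (10), $\min\{\Sigma,\Sigma^2/(d_b\Lambda^2)\}\le Ct_b$. This suffices, because the sum in (5) is at most $\min\{\Sigma/\Lambda,\sqrt{d_b\Sigma}\}$.

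If $\Lambda\ge1$, take $k=\lceil\sqrt\Lambda\rceil^2$. By Stirling's formula, $\psi'(x)=e^{-x}x^{k-1}/(k-1)!\ge c/\sqrt\Lambda$ between $\Lambda$ and $(\Lambda+M_i)/2$. Hence $B\ge c\Sigma/\sqrt\Lambda$. Since $U\le2d_b\Lambda$ and $\Sigma\le Cd_b\Lambda$, (8) gives $\Sigma/\Lambda\le C\sqrt{d_bt_b}$.

**Proof of (6).** If $v_{b,y}>0$, then $k=y-1\ge\Lambda$. For each category in $v_{b,y}$, integrate $\psi'$ over $[M_i/2,M_i]$. This gives $B\ge\frac14e^{-C_0y}v_{b,y}$. By (10), $U\le B+C^yv^0_{b,y}$. Now apply (8), with $\kappa_k\le2y$.

**Proof of (7).** Fix $y$ and omit it from the subscripts. Strata with $\log(v_b/v_b^0)\le(2C_0+3)y$ contribute at most $C^y\sum_bt_b$, by (6).

For the other strata, let $\gamma_b$ be the minimum in (7). We have $\mathbb EW_b\ge e^{-C_0y}v_b$. Considering separately whether $W_b\ge\frac12\mathbb EW_b$ gives
$$W_b\log_+\frac{W_b}{ev_b^0}\ge\tfrac12\gamma_b\big(W_b-\tfrac12\mathbb EW_b\big).$$
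Put $\Sigma=\sum\gamma_b\mathbb EW_b$. The right sides sum to a variable with mean $\Sigma/4$ and variance at most $(t+m)\Sigma$. Since $\mathbb P(Z_6<t+2)>0.1$, Chebyshev's inequality gives $\Sigma\le C(t+m+y)$. This proves (7). ∎

### A.5 Divergence of a Permutation Mixture

Let $\Phi(x)=|x|\log(1+|x|)$. This function is convex, and
$$\Phi(x)\le x^2,\qquad\Phi(ax)\le\max(|a|,a^2)\Phi(x),\qquad\Phi(x+x')\le2\Phi(x)+2\Phi(x').$$
For $x\ge-1$, it is within a factor of 2 of $D(1+x,1)$.

**Lemma A.4.** *Let $P,P_1,\dots,P_d$ be laws on $\mathbb N_0$, with $P$ of full support. Let $\mathbb M$ be the law of independent draws from $P_1,\dots,P_d$, listed in uniformly random order. Given $H\subseteq\{1,\dots,d\}$, put $P_i^\circ=P$ for $i\in H$ and $P_i^\circ=P_i$ otherwise. Define*
$$Q=\frac1d\sum_iP_i^\circ,\qquad\mathcal D=d\,\mathrm{KL}(Q\|P),\qquad I=\frac1d\sum_i\chi^2(P_i^\circ\|Q).$$

*(a) $\mathrm{KL}(\mathbb M\|P^{\otimes d})\le C\big(\sum_{i\in H}\mathrm{KL}(P_i\|P)+\mathcal D+I\log(ed)\big)$.*

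*(b) If $H=\emptyset$ and $I\le1/2$, then $\mathrm{KL}(\mathbb M\|P^{\otimes d})\le\mathcal D+4I^2$.*

*Proof.* (a) Apply the chain rule, and reveal the labels of earlier draws. By convexity,
$$\mathrm{KL}(\mathbb M\|P^{\otimes d})\le\sum_{k=1}^d\mathbb E\,\mathrm{KL}\Big(\frac1k\sum_{i\in S_k}P_i\,\Big\|\,P\Big),$$
where $S_k$ is a uniformly random set of size $k$. Pass to $\Phi$, and split the centered density into its parts from $H$ and from the complement.

By Jensen's inequality, the first part contributes at most $C\sum_H\mathrm{KL}(P_i\|P)$. The second contributes at most $C\sum_k\mathbb E\,\mathrm{KL}(Q_k\|P)$, where $Q_k=k^{-1}\sum_{S_k}P_i^\circ$. The variance bound for sampling without replacement gives
$$\mathbb E\,\mathrm{KL}(Q_k\|P)=\mathrm{KL}(Q\|P)+\mathbb E\,\mathrm{KL}(Q_k\|Q)\le\mathcal D/d+I/k.$$

(b) Every marginal of $\mathbb M$ is $Q$, so the divergence is at most $\mathcal D+\chi^2(\mathbb M\|Q^{\otimes d})$. We may assume $I>0$. Put $f_i=dP_i/dQ-1$ and $G_{ij}=\mathbb E_Qf_if_j$. Then $G$ is positive semidefinite, $G\mathbf 1=0$ and $\operatorname{tr}G=dI$. Consider
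$$F(z)=\mathbb E_{Q^{\otimes d}}\Big(\mathbb E_\pi\prod_i\big(1+\sqrt z\,f_{\pi(i)}(Y_i)\big)\Big)^2=\frac{\operatorname{per}(\mathbf 1\mathbf 1^\top+zG)}{d!}.$$
Orthogonal expansion shows that $F$ is a polynomial with nonnegative coefficients and $F(0)=1$. Its linear term vanishes because $\sum_if_i=0$.

Let $(g_i)$ be a circular complex Gaussian vector with covariance $\mathbf 1\mathbf 1^\top+zG$. By Wick's formula and the AM–GM inequality, the permanent equals $\mathbb E\prod|g_i|^2\le\mathbb E(d^{-1}\sum|g_i|^2)^d$. Let $\lambda_j$ be the eigenvalues of $G/d$ on $\mathbf 1^\perp$. Diagonalizing shows that $F(z)$ is at most the complete homogeneous polynomial of degree $d$ in $1,z\lambda_1,\dots,z\lambda_{d-1}$. Therefore, for $zI<1$,
$$F(z)\le\prod_j(1-z\lambda_j)^{-1}\le(1-zI)^{-1}.$$
Take $z=1/(2I)\ge1$. Then $\chi^2(\mathbb M\|Q^{\otimes d})=F(1)-1\le z^{-2}(F(z)-1)\le4I^2$. ∎

The square in part (b) is what permits a factor $\sqrt m$, rather than $m$, when the strata are combined.

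### A.6 Alternatives That the Oracle Misses

**Proposition A.5.** *There are absolute constants $K_0,d_0$ with the following property. Suppose that $\theta$ is missed at $(N,t)$, and let $K\ge K_0$. Consider a test on independent Poisson counts of total mean $N/K$, with level $e^{-\ell'}$ and power at least $0.9$ at every $\theta^\pi$. Then*
$$\ell'\le C\,(1+w/K+m/K^2).\tag{11}$$
*If also $m=1$, $d\ge d_0$ and $t\le\min\{cK\log d,\,d^{1/4}\}$, then*
$$\ell'\le C\,(1+t/K^2).\tag{12}$$

*Proof.* We change the uniform mixture of the relabelings by at most $0.4$ in total variation, and bound the divergence of the new law from the null. The test has power at least $1/2$ under the new law. By data processing, the divergence is then at least $\ell'/2-\log2$. The strata are independent, so their divergences add.

On negligible strata, use the null law. By Lemma A.2 this costs at most $C/K$ in total variation.

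Fix a regular stratum $b$. Put $\lambda=\Lambda/K$, $P=\mathrm{Poisson}(\lambda)$ and $\eta=t_b/K^2$. Norms are taken in $L^2(P)$. With $a_i=r_i-1$ and $\mu_i^2=\lambda a_i^2$, category $i$ has density $L_i(y)=r_i^ye^{-\lambda a_i}$ with respect to $P$.

**Truncation.** Assign to each $i\in b\setminus H$ a type and a cutoff $y_i$.

- Type 1: $r_i>2C_0$ and $|\xi_i|<T$. Then $\Lambda<1$ and $M_i\le C_0$. Put $y_i=1$.
- Type 2: $r_i>2C_0$, $|\xi_i|\ge T$ and $\mu_i^2>1$. Put $y_i=M_i/T^2\ge1$.
- Type 3: all others. Put $y_i=\infty$.

If an integer $y$ exceeds $y_i$, then $y\ge2$ and $i$ occurs in $v_{b,y}$. Call $y$ *deleted* in $b$ if $\log(1+v_{b,y}/v^0_{b,y})>t+m$. Replace $L_i$ by $\widetilde L_i=1+g_i+\alpha_i+\varepsilon_i$, where
$$g_i=L_i\mathbf 1\{y\le y_i\}-1,\qquad\alpha_i=L_i\mathbf 1\{y>y_i,\ y\text{ not deleted}\},$$
and the constant $\varepsilon_i$ is the mass removed. By (7), the sum of all $\varepsilon_i$ over all strata is at most $\sum_{y\ge2}(C/K)^y\le C/K^2$. Categories in $H$ are left unchanged.

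**Linearization.** Write $g_i=\tilde a_i(y-\lambda)+h_i$, where $\tilde a_i=a_ie^{-\lambda a_i}$ for type 1 and $\tilde a_i=a_i$ otherwise. Let $g_i'=L_i\mathbf 1\{y=0\}-1$ for type 1, and $g_i'=g_i$ otherwise. We claim that
$$\sum_{i\in b\setminus H}\big(\|h_i\|+\|g_i'\|^2\big)\le C\sqrt{d_b\eta}.\tag{13}$$

For type 1, $|h_i|\le(\lambda a_i)^2$ on $\{0,1\}$, and $|h_i(y)|\le r_iy$ for $y\ge2$. Since $\mathbb E_P[Y^2;Y\ge2]\le2\lambda^2$, we get $\|h_i\|\le3M_i/K$. Also $\|g_i'\|^2\le(\lambda a_i)^2+\lambda\le M_i/K$. These terms are covered by (5), since $M_i\le2\Delta_i$ and $\Delta_i\ge\Lambda$.

If $r_i>2C_0$ and $|\xi_i|\ge T$, then $D_i\ge\frac12M_i\log r_i$. Consequently
$$r_i\le r_i^{M_i/T^2}\le e^{2D_i/T^2},\qquad K\mu_i^2=\xi_i^2(1+\sqrt{r_i})^2\le Ce^{c_1D_i/4}.\tag{14}$$
For type 2, this gives $\|h_i\|+\|g_i\|^2\le Ce^{c_1D_i/2}$. Multiplying by $\mu_i^2>1$ gives the bound $Ce^{c_1D_i}/K$, which is covered by (4).

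For type 3, $\|g_i\|^2=e^{\mu_i^2}-1$ and $\|h_i\|^2=e^{\mu_i^2}-1-\mu_i^2$. So the summand is at most $2\mu_i^2e^{\mu_i^2}$. If $r_i>2C_0$, then $\mu_i^2\le1$, and (14) and (4) apply. If $r_i\le2C_0$, then $K\mu_i^2=\Delta_i^2/\Lambda\le C\min\{\xi_i^2,|\Delta_i|\}$. In that case, use (5) when $|\xi_i|<T$, and use (4) with $K\ge K_0$ otherwise. This proves (13).

**The average law.** Let $Q$, $\mathcal D_b$ and $I$ be the quantities of Lemma A.4 for the modified stratum. We have $\mathcal D_b\le2d_b\mathbb E_P\Phi(dQ/dP-1)$. Split $dQ/dP-1$ into the parts coming from $h_i$, $\varepsilon_i$, $\alpha_i$ and the linear terms.

By (13), the first part contributes at most $C\eta$. The second contributes at most $C\sum_{i\in b}\varepsilon_i$.

Whenever $v_{b,y}>0$, we have $\sum_iP(y)\alpha_i(y)\le K^{-y}v_{b,y}$ and $d_bP(y)\ge(eK)^{-y}v^0_{b,y}$. So the third part contributes at most
$$C\sum_{y\ge2\text{ not deleted}}(e/K)^y\,v_{b,y}\log(1+v_{b,y}/v^0_{b,y}).$$
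By (7), these expressions sum over $b$ to at most $C(t+m)/K^2$.

For the linear part, use $\mathbb E_P\Phi(a(Y-\lambda))\le3\lambda\Phi(a)$. The coefficient is $\bar a-a_H-x$, where
$$\bar a=\frac1{d_b}\sum_{i\in b}a_i,\qquad a_H=\frac1{d_b}\sum_{i\in b\cap H}a_i,\qquad x=\frac1{d_b}\sum_{\text{type 1}}(a_i-\tilde a_i).$$
We have $d_b\lambda\Phi(\bar a)\le2D_b/K$. By convexity, $d_b\lambda\Phi(a_H)\le2\sum_{b\cap H}D_i/K$. Also $0\le x\le1+\bar a$ and $d_b\lambda x\le2v_{b,2}/K^2$. If $x>2$, then $\Phi(x)\le4\Phi(\bar a)$. If $0<x\le2$, then $\lambda<1$, and (6) gives
$$d_b\lambda\Phi(x)\le d_b\lambda\min(2x,x^2)\le CK^{-2}\min\{v_{b,2},v_{b,2}^2/v^0_{b,2}\}\le C\eta.$$
Combining the four parts with Lemmas A.2 and A.3 gives
$$\sum_b\mathcal D_b\le C\,(1+w/K+m/K^2).\tag{15}$$

**Dependence within a stratum.** Write $\widetilde L_i=1+g_i'+\alpha_i'$, so that $\alpha_i'\ge0$ and $1+g_i'\ge0$. In computing $I$, categories in $H$ have $g_i'=\alpha_i'=0$. If $M_i\le C_0y$, then $P(y)L_i(y)\le(eC_0/K)^y$. It follows that $\mathbb E_P\max_i\alpha_i'\le C/K$.

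With $\bar L=dQ/dP$, we have
$$I=\mathbb E_P\,\frac{\sum_i(1+g_i'+\alpha_i'-\bar L)^2}{d_b\bar L}.$$
Where $\bar L\ge1/2$, the integrand is at most $4d_b^{-1}\sum_ig_i'^2+2\max_i\alpha_i'$. Elsewhere it is at most $1+(\sum_ig_i'^2)^{1/2}+\max_i\alpha_i'$. Moreover $P(\bar L<1/2)\le7\mathcal D_b/d_b$. The Cauchy–Schwarz inequality and (13) now give
$$I\le C/K+Cd_b^{-1/4}(\sqrt\eta+\mathcal D_b).\tag{16}$$

**Summing over strata.** Suppose first that $b\cap H=\emptyset$. If $I\le1/2$, then (16) and $\eta\ge K^{-2}$ give $I^2\le C(\eta+\mathcal D_b)$. If $I>1/2$, the term $C/K$ can be absorbed and $\sqrt\eta+\mathcal D_b\ge c$. This gives $I\log(ed_b)\le C(\eta+\mathcal D_b)$. In both cases, Lemma A.4 bounds the divergence of the stratum by $C(\eta+\mathcal D_b)$.

If $b$ meets $H$, Lemma A.4(a) and (16) give the bound
$$C\mathcal D_b+\frac CK\Big(\sum_{i\in b\cap H}D_i+\log(ed_b)+\sqrt{t_b}\Big).$$
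Since $\mathrm{pen}(H)\le t$, there are at most $t$ such strata, and their values of $\log(ed_b)$ sum to at most $t$. Their values of $\sqrt{t_b}$ therefore sum to at most $C\sqrt{t(t+m)}\le Cw$. Together with (15), this proves (11).

**One stratum.** Under the hypotheses of (12), $D_b=0$ and $|H|\le t\le d^{1/4}$. Modify each $i\in H$ as well, using the density $L_i\mathbf 1\{L_i\le d^{1/4}\}+\varepsilon_i$. Since $D(L,1)\ge L(\log L-1)$, the additional mass removed is at most
$$\frac{\sum_HD_i}{K(\frac14\log d-1)}\le0.1.$$

For these categories, let $g_i=g_i'=h_i$ be the new density minus 1, with no linear or tail part. Then $\|g_i\|^2\le d^{1/4}$. So (13) holds with $H$ included and $\eta$ replaced by $1+\eta$.

Since $|a_H|\le1$, convexity gives
$$\frac2K\sum_HD_i\ge\lambda|H|\,\Phi\Big(\frac{d\,a_H}{|H|}\Big)\ge d\lambda a_H^2\log\Big(1+\frac d{|H|}\Big)$$
when $H$ is nonempty. Hence $d\lambda\Phi(a_H)\le C$. Now apply Lemma A.4 to all the modified laws, with empty exceptional set. The preceding estimates bound $\mathcal D_b$, and then the full divergence, by $C(1+t/K^2)$. ∎

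### A.7 Proof of Theorem 2.1 (Power at a Fixed Sample Size)

The level was checked in Appendix A.3. Fix a large absolute constant $A$. By Lemma A.1, there is a test of level $e^{-A\ell}$ and power $0.9$ at every $\theta^\pi$, based on Poisson counts of total mean $N_1=CN^*(\theta,u)$. It orders the observations at random and accepts if there are too few.

Suppose that $K=N/N_1\ge K_0w/\ell$. Then $w/K\le\ell$ and $m/K^2\le\ell^2/t\le\ell$. If $\theta$ were missed, (11) would give $A\ell\le C(1+2\ell)$, which is false for large $A$. The Poisson test therefore has power at least $0.9$, and $\phi_{n,t}$ has power at least $0.8$.

This proves the theorem for $m\ge2$. For $m=1$ it gives the factor $t/\ell$, which suffices if $d$ is bounded or $\ell\ge\log d$.

In the remaining case, put $t_1=\min\{t,\lceil(\log d)^2/\ell\rceil\}\ge\ell$ and $K=C\sqrt{t_1/\ell}$. The hypotheses of (12) hold at $t_1$ when $C$ and $d$ are large. The same contradiction shows that no relabeling is missed at $(KN_1,t_1)$. Thus
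$$N^*(\theta,e^{-t_1})\le C\sqrt{t_1/\ell}\;N^*(\theta,u).$$
Now apply the bound already proved, from level $e^{-t_1}$ to level $e^{-t}$. The combined factor is
$$C\,\frac t{t_1}\sqrt{\frac{t_1}\ell}\le C\Big(\sqrt{\frac t\ell}+\frac t{\log d}\Big)\le C\,R(t,\ell).\qquad∎$$

### A.8 Proofs of Theorems 2.2 and 2.3 (Validity and Rejection Time)

Let $F$ be the limit of the nondecreasing process $E_n-O_n/2$. Its null mean is at most $\frac18\sum_jj^{-2}\sum_te^{-t/2}<\frac12$. So $E_n$ is dominated by the nonnegative null martingale $O_n/2+\mathbb E_{\theta_0}[F\mid x_1,\dots,x_n]$, whose initial value is at most 1. By Ville's (1939) inequality, such a martingale reaches $1/u$ with probability at most $u$. The growth statement follows from $E_n\ge O_n/2$. This proves Theorem 2.2.

For Theorem 2.3, put $t^*=\ell+\log\log(16mN^*)$ and $t_j=\lceil2\log(32j^2/u)\rceil$. If $\phi_{2^j,t_j}\ge1/4$, then $\tau_u\le2^{j+1}$.

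Let $j_0$ be the least integer with $2^{j_0}\ge C'R(t^*,\ell)N^*$. Since $R(t^*,\ell)\le2\sqrt m\,t^*/\ell$, we have $t_{j_0}\le Ct^*\log\log C'$ for large $C'$. Also $R(at,\ell)\le aR(t,\ell)$ for $a\ge1$, and $t_{j+1}\le2t_j$. So for a large absolute $C'$, Theorem 2.1 applies to $\phi_{2^j,t_j}$ for every $j\ge j_0$.

By Markov's inequality, each of these batches has $\phi_{2^j,t_j}<1/4$ with probability at most $0.3$. The batches are independent, so
$$\mathbb E_\theta\tau_u\le\sum_{j\ge j_0}2^{j+1}\,0.3^{\,j-j_0}=5\cdot2^{j_0}.\qquad∎$$

### A.9 Proof of Theorem 2.4 (Lower Bound)

**Lemma A.6.** *Let $p\in\{1,2\}$. Suppose that for each $s\ge s_0$ there is a prior on alternatives whose mixture law for $n$ observations has divergence at most $(n/s)^p$ from the null, for all $n$. Let $J\ge1$ be an integer and put $t=\ell+\log J$. For every sequential test of level $u\le1/4$, there is $s\in[s_0,s_0(50t)^{J-1}]$ whose mixture satisfies $\mathbb E\tau\ge t^{1/p}s/200$.*

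*Proof.* The windows $(s/50,ts]$, for $s=s_0(50t)^j$ and $0\le j<J$, are disjoint. So one of them contains $\tau$ with null probability at most $u/J=e^{-t}$. Work under the corresponding mixture. Pinsker's inequality gives $\mathbb P(\tau\le s/50)\le u+0.1\le0.35$. Data processing gives
$$\mathbb P\big(s/50<\tau\le t^{1/p}s/20\big)\le\frac{t/20+\log2}{t}\le0.55.$$
Hence $\tau>t^{1/p}s/20$ with probability at least $0.1$. ∎

Take $g$ disjoint pairs of sets of categories, with null masses $q_j,q_j'$. Let $\sigma\in\{\pm1\}^g$ and $0<\gamma^2\le\theta_{\min}/4$. Move mass $\sigma_j\gamma\sqrt{q_jq_j'/(q_j+q_j')}$ between the two sets of pair $j$, proportionally within each set. The resulting vector $\theta^{(\sigma)}$ has all its effects in $[1/2,3/2]$, and
$$\sum_i\frac{\theta_i^{(\sigma)}\theta_i^{(\sigma')}}{\theta_{0,i}}=1+\gamma^2\sum_j\sigma_j\sigma_j'.$$

For fixed signs, the divergence of $n$ observations is at most $ng\gamma^2$. So Lemma A.6 applies with $p=1$ and $s=1/(g\gamma^2)$.

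For uniformly random signs, the divergence is at most $\log\mathbb E(1+\gamma^2\sum_j\sigma_j\sigma_j')^n\le gn^2\gamma^4/2$. So the lemma applies with $p=2$ and $s=1/(\sqrt g\,\gamma^2)$.

**The case $m\ge2$.** Pair whole strata, with $g=\lfloor m/2\rfloor$. These alternatives are fixed by every relabeling. Their squared Hellinger distance from $\theta_0$ is of order $g\gamma^2$, so the likelihood ratio test gives $N^*\le C\ell/(g\gamma^2)$. Fixed signs yield an alternative with $\mathbb E\tau/N^*\ge ct/\ell$. Random signs yield one with $\mathbb E\tau/N^*\ge c\sqrt{mt}/\ell$.

**The case $m=1$.** After flattening, the null is uniform. Pair single categories.

For $g=1$, rejecting when the largest count is too high gives $N^*\le C(\ell+\log d)/\gamma^2$, by Chernoff's inequality and a union bound. A fixed sign therefore yields the ratio $ct/(\ell+\log d)$. This suffices if $\ell>d$.

If $\ell\le d$, also take $g=\lfloor d/2\rfloor$ with random signs. These alternatives have total variation distance of order $\gamma\sqrt d$ from the null. Diakonikolas et al. (2018) prove that $C(\sqrt{d\ell}+\ell)/\varepsilon^2$ observations suffice to distinguish the uniform law from all laws at distance at least $\varepsilon$, with both errors at most $e^{-\ell}$. Hence $N^*\le C\sqrt{\ell/d}/\gamma^2$, and Lemma A.6 yields the ratio $c\sqrt{t/\ell}$.

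**Choice of $J$.** Take $J=1$ if $\ell\ge\log\log N$, and $J=\lceil\sqrt{\log N}\rceil$ otherwise. The hypothesis on $N$ ensures that $t\asymp\ell+\log\log(16mN)$ and $(50t)^{J-1}\le\sqrt N$. Start each family at $\gamma^2=\theta_{\min}/4$. Every alternative used then satisfies
$$N^*\le C(\ell+\log d)/\gamma^2\le C\ell\,\theta_{\min}^{-2}\sqrt N\le N.$$
Taking the larger of the available ratios proves the theorem. ∎
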